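\documentclass[final,reqno]{amsart}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\IN}{\mathcal I_N}
\newcommand{\FL}{F_{\mathrm L}}
\newcommand{\Ts}{T_{\mathrm s}}
\newcommand{\TW}{T_{\mathrm W}}
\newcommand{\Exc}{E_{\mathrm{xc}}}
\newcommand{\Eup}{\overline E_{\mathrm{xc}}}
\newcommand{\EHxc}{E_{\mathrm{Hxc}}}
\newcommand{\SCE}{V_{\mathrm{SCE}}}
\newcommand{\Vee}{V_{\mathrm{ee}}}
\newcommand{\dua}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
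\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Discontinuity of the exchange--correlation functional]
{The exchange--correlation functional is nowhere continuous and its
regularization is classical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the exact exchange--correlation functional of $N\ge2$ electrons
is discontinuous at every density in Lieb's space $L^1\cap L^3$. Its limiting
values at a given density fill an interval whose lower endpoint is the
exchange--correlation energy of strictly correlated classical electrons. The
upper endpoint is the exact value for two electrons with spin. For positive
continuous densities and any $N$, it approaches the Fermi--Amaldi energy at
high density. The cause is a homogenization effect: thin walls of low density
change the effective electron mass. It follows that every Moreau--Yosida
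regularization of the exchange--correlation functional equals that of its
classical counterpart and converges to the wrong limit. We also find exactly
which Lebesgue and Sobolev norms of order at most one restore continuity, and
with it uniform neural-network approximation on compact sets.
\end{abstract}

\maketitle

\section{Introduction}

In Lieb's formulation of density-functional theory (DFT), the ground-state
energy of $N$ electrons is determined by a convex functional $\FL$ on
$X=L^1(\RR^3)\cap L^3(\RR^3)$ \cite{Lieb83}. A Kohn--Sham calculation treats
the noninteracting kinetic energy $\Ts$ and the Hartree energy $D$ exactly.
What remains to be approximated is the exchange--correlation energy
\[
 \Exc=\FL-\Ts-D,
\]
and this is the term that neural-network functionals such as those of
\cite{Nagai,DM21} represent.

Laestadius and Oster \cite{LO} point out that universal approximation theorems
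do not apply to $\FL$, because $\FL$ is discontinuous. Building on Lammert
\cite{Lammert}, they add small, fast ripples to a density and drive its von
Weizs\"acker energy to infinity. They then restore continuity by
$p$-Moreau--Yosida ($p$-MY) regularization and approximate the regularized
functional from below by networks. The divergence in their example is shared
by $\FL$ and $\Ts$, however, and it cancels in $\Exc$, which is locally
bounded. This raises two questions. Is $\Exc$ continuous, so that it can be
learned without regularization? If it is not, does its regularization converge
to it?

We show that both answers are negative at every density. Ripples leave $\Exc$
unchanged in the limit, but a fine grid of thin walls on which the density is
small does not. Such walls remove almost no mass. They allow the wavefunction
to change from one cell to the next at little cost beyond the von Weizs\"acker
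energy, so that the electrons correlate as if they were heavier. Every larger
effective mass can be produced in this way. Each neighborhood of a density
therefore contains densities at which the electrons are almost classical.

The classical energy that appears is the strictly-correlated-electrons (SCE)
functional \cite{SGS}. It is known to describe the limit of low density, or
equivalently of infinite coupling \cite{CFK13,BDP,Lewin,CFK18}. Here it arises
at the physical coupling, along densities that converge in norm. The closest
relaxation result we know is that of Lewin, Lieb and Seiringer
\cite[Theorem~5]{LLS}, who identify the weak lower semicontinuous envelope of
$\FL$ with the grand-canonical functional. In that result the mechanism is
loss of mass at infinity. The discontinuity found in \cite{PPLB} concerns the
derivative of $\Exc$ as the particle number crosses an integer, whereas we
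study its value at fixed particle number. In one dimension, Carvalho Corso
\cite{Corso} proves differentiability of $\Exc$ at strictly positive $H^1$
densities. We are not aware of earlier work that determines the limiting values
of $\Exc$ in $X$.

\subsection*{Contributions}
\noindent We prove the following for all $N\ge2$, with or without spin.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item \emph{Effective mass.}
 For each $\theta\in(0,1]$ we give smooth multipliers, independent of the
 density, whose effect in $X$ vanishes in the limit and whose effect on $\Exc$
 is to replace $-\Delta$ by $-\theta\Delta$ (Theorem~\ref{thm:walls}).
 \item \emph{Limiting values.}
 The limiting values of $\Exc$ at any density form a nondegenerate interval
 that starts at the SCE value. All of them are reached along ensemble
 ground-state densities. We identify the upper endpoint when $N$ does not
 exceed the number of spin states, and its high-density limit for all $N$
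 (Theorem~\ref{thm:cluster}).
 \item \emph{The sharp topology.}
 After a norm $W^{s,r}$ with $0\le s\le1$ is added to that of $X$, the
 functional is either continuous everywhere or continuous nowhere. It is
 continuous exactly when the one-dimensional space $W^{s,r}(\RR)$ embeds in
 $L^\infty(\RR)$ (Theorem~\ref{thm:dichotomy}).
 \item \emph{Regularization and networks.}
 The $p$-MY regularizations of the quantum and classical functionals are
 identical (Corollary~\ref{cor:MY}). Continuous models have a positive error
 floor near every density, and this floor disappears on sets that are compact
 in the finer norms (Corollary~\ref{cor:networks}).
\end{enumerate}

The results on $\Exc$ are stated in Section~\ref{sec:limits} and applied in
Section~\ref{sec:application}. Section~\ref{sec:proofs} contains the proofs.

\section{Limits of the exchange--correlation energy}\label{sec:limits}

\subsection{Functionals and a priori bounds}\label{sec:setting}

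We consider $N\ge2$ fermions with $\kappa\ge1$ spin states. Electrons have
$\kappa=2$, and \cite{LO} uses $\kappa=1$. Let
$\norm{\rho}_X=\max\{\norm{\rho}_{L^1},\norm{\rho}_{L^3}\}$ and
\[
 \IN=\Bigl\{\rho\ge0:\ \sqrt\rho\in H^1(\RR^3),\ \int_{\RR^3}\rho=N\Bigr\}
 \subset X.
\]
This set carries the topology of $X$ unless we say otherwise. Put
$\Vee(\mathbf x)=\sum_{i<l}|x_i-x_l|^{-1}$ for
$\mathbf x=(x_1,\ldots,x_N)$. For a fermionic $N$-particle density matrix
$\Gamma$ with spin-summed density $\rho_\Gamma$, write
$T(\Gamma)=\Tr(-\Delta\Gamma)$ and $V(\Gamma)=\Tr(\Vee\Gamma)$. For
$\lambda\ge0$ and $\rho\in\IN$, define
\[
 F_\lambda(\rho)=\min_{\rho_\Gamma=\rho}\{T(\Gamma)+\lambda V(\Gamma)\},
 \qquad \FL=F_1,\qquad \Ts=F_0.
\]
The minimum is finite and attained, and $F_\lambda$, extended by $+\infty$, is
convex and lower semicontinuous on $X$ \cite{Lieb83,LLS}. We also set
\begin{gather*}
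 D(f,g)=\frac12\iint\frac{f(x)g(y)}{|x-y|}\dd x\dd y,\qquad
 D(\rho)=D(\rho,\rho),\qquad
 \TW(\rho)=\int|\nabla\sqrt\rho|^2,\\
 P_\lambda=F_\lambda-\TW,\qquad
 \EHxc=\FL-\Ts=P_1-P_0,\qquad \Exc=\EHxc-D.
\end{gather*}
The dilation $(S_\tau\rho)(x)=\tau^3\rho(\tau x)$ satisfies
\begin{equation}\label{eq:scaling}
 F_\lambda(S_\tau\rho)=\tau^2F_{\lambda/\tau}(\rho),\qquad
 D(S_\tau\rho)=\tau D(\rho).
\end{equation}

The classical counterparts of $\EHxc$ and $\Exc$ are
\[
 \SCE(\rho)=\inf_{\mathbb P}\int\Vee\dd\mathbb P,\qquad
 W_\infty(\rho)=\SCE(\rho)-D(\rho).
\]
The infimum runs over all \emph{plans} for $\rho$, that is, probability
measures on $(\RR^3)^N$ whose $N$ marginals all equal $\rho/N$. Restricting to
symmetric plans does not change it.

\begin{theorem}[Strong-interaction limit, {\cite[Theorem~2]{Lewin}}]
\label{thm:lewin}
For every $\rho\in\IN$, $\lambda^{-1}F_\lambda(\rho)\to\SCE(\rho)$ as
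$\lambda\to\infty$.
\end{theorem}

The cited statement is for $\kappa=1$. It implies the general case because
$F_\lambda$ lies between $\lambda\SCE$ and its spinless value. We also need
the following bounds.

\begin{proposition}\label{prop:bounds}
The functionals $D$ and $\SCE$ are continuous on $\IN$. For every
$\rho\in\IN$,
\begin{equation}\label{eq:apriori}
 W_\infty(\rho)<\Exc(\rho)\le-\frac{D(\rho)}N,
 \qquad 0\le P_\lambda(\rho)\le C_\lambda\norm{\rho}_X,
\end{equation}
where $C_\lambda$ depends only on $\lambda$ and $N$.
\end{proposition}

The functional $-D/N$ is the Fermi--Amaldi energy, see \cite{AMP}. The upper
bound on $\Exc$ is elementary when $\Ts$ is attained by a Slater determinant,
and we extend it to ensembles with the construction of \cite{Lieb81}.
Continuity properties of $\SCE$ are studied in \cite{BCD}.

\subsection{Thin walls and the effective mass}\label{sec:walls}

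Fix $\theta\in(0,1]$. A sequence of \emph{$\theta$-walls} is a sequence of
smooth $1/j$-periodic functions $a_j:\RR\to(0,1]$ such that
\[
 a_j\to1\quad\text{almost everywhere},\qquad
 \int_0^1\frac{\dd t}{a_j(t)}=\frac1\theta.
\]
To obtain one, take $\zeta_j\in C_c^\infty((-4^{-j},4^{-j}))$ with
$0\le\zeta_j\le1$ and $\zeta_j(0)=1$, and let
\begin{equation}\label{eq:profile}
 a_j(t)=1-\alpha_j\sum_{n\in\mathbb Z}\zeta_j(t-n/j).
\end{equation}
The mean of $1/a_j$ increases continuously from $1$ to $+\infty$ as $\alpha_j$
runs through $[0,1)$, so it can be made equal to $1/\theta$. Convergence
almost everywhere follows from the Borel--Cantelli lemma.

For $\rho\in\IN$ and $x=(x^1,x^2,x^3)$, define
\begin{equation}\label{eq:walled}
 \rho_j=c_jA_j\rho,\qquad A_j(x)=a_j(x^1)a_j(x^2)a_j(x^3),\qquad
 c_j=N\Big/\!\int A_j\rho.
\end{equation}
Then $\rho_j\in\IN$. Dominated convergence gives $c_j\to1$ and $\rho_j\to\rho$
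in $X$. If $\rho$ is smooth or strictly positive, so is $\rho_j$.

\begin{theorem}[Effective mass]\label{thm:walls}
For every $\rho\in\IN$, every sequence of $\theta$-walls and every
$\lambda\ge0$, the densities \eqref{eq:walled} satisfy
\[
 \lim_{j\to\infty}P_\lambda(\rho_j)=\theta P_{\lambda/\theta}(\rho).
\]
In particular,
\begin{equation}\label{eq:xc-limit}
 \lim_{j\to\infty}\Exc(\rho_j)
 =\theta\bigl(F_{1/\theta}(\rho)-\Ts(\rho)\bigr)-D(\rho)
 =\frac{\Exc(S_\theta\rho)}{\theta}.
\end{equation}
\end{theorem}

The limit is the exchange--correlation energy of $\rho$ for particles with
kinetic operator $-\theta\Delta$. As in the homogenization of laminates
\cite{JKO}, the effective coefficient is a harmonic mean. The density plays
the role of a conductivity, and the quantity that matters is its resistance
$\int\rho^{-1}$ along line segments.

The next proposition makes this precise for general sequences. A
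\emph{coordinate line} is a line parallel to one of the three axes. A density
in $\IN$ has a continuous representative on almost every coordinate line, and
we always use that representative.

\begin{proposition}\label{prop:lines}
Let $\rho_j\to\rho$ in $\IN$, and let $\lambda\ge0$.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item One has $\limsup_jP_\lambda(\rho_j)\le P_\lambda(\rho)$.
 \item Let $\theta\in(0,1]$. Suppose that on almost every coordinate line,
 every compact segment $J$ on which $\rho>0$ satisfies
 \begin{equation}\label{eq:resistance}
  \limsup_{j\to\infty}\int_J\rho_j^{-1}\le\frac1\theta\int_J\rho^{-1}.
 \end{equation}
 Then $\liminf_jP_\lambda(\rho_j)\ge\theta P_{\lambda/\theta}(\rho)$.
 \item If $\rho_j\to\rho$ locally uniformly on almost every coordinate line,
 then $P_\lambda(\rho_j)\to P_\lambda(\rho)$ and $\Exc(\rho_j)\to\Exc(\rho)$.
\end{enumerate}
\end{proposition}

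\begin{remark}
The rippled densities of \cite[Proposition~3.1]{LO} obey
$|\rho_j-\rho|\le\rho/(2j)$, so part~(c) applies to them. Along that sequence
$\FL$ diverges while $\Exc$ converges to $\Exc(\rho)$.
\end{remark}

\subsection{The set of limiting values}\label{sec:cluster}

For $\rho\in\IN$, let $\mathcal C(\rho)$ be the set of all limits of
$\Exc(\rho_j)$ along sequences $\rho_j\to\rho$ in $\IN$, and let
$\Eup(\rho)=\sup\mathcal C(\rho)$. An \emph{ensemble ground-state density} is
the density of a mixed ground state of $-\Delta+\Vee+\sum_iv(x_i)$ for some
$v\in X^*=L^\infty+L^{3/2}$.

\begin{theorem}[Limiting values]\label{thm:cluster}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item For every $\rho\in\IN$,
 \[
  \mathcal C(\rho)=\bigl[W_\infty(\rho),\Eup(\rho)\bigr],\qquad
  W_\infty(\rho)<\Exc(\rho)\le\Eup(\rho)\le-\frac{D(\rho)}N.
 \]
 Thus $\Exc$ is discontinuous at every point of $\IN$, and its lower
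 semicontinuous envelope is $W_\infty$.
 \item Every value in $\mathcal C(\rho)$ is a limit along a sequence of
 ensemble ground-state densities converging to $\rho$.
 \item If $\rho\in\IN$ is continuous and strictly positive, then
 \[
  \lim_{\tau\to\infty}\tau^{-1}\Eup(S_\tau\rho)=-\frac{D(\rho)}N.
 \]
 \item The identity $\Eup=\Exc$ holds on all of $\IN$ if and only if
 $N\le\kappa$.
\end{enumerate}
\end{theorem}

By (i) and (iii), the rescaled intervals $\tau^{-1}\mathcal C(S_\tau\rho)$
converge to $[W_\infty(\rho),-D(\rho)/N]$. At high density, arbitrarily small
perturbations therefore produce asymptotically the whole range that
\eqref{eq:apriori} allows. For $N>\kappa$ we do not have a formula for $\Eup$
away from this limit.

\begin{remark}
For two electrons with spin, $\mathcal C(\rho)=[W_\infty(\rho),\Exc(\rho)]$
exactly. At the helium ground-state density, the numerical values in
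\cite{SGS,UG} make this interval approximately $[-1.50,-1.07]$ hartree. Its
length is about ten times the magnitude of the correlation energy.
\end{remark}

\subsection{The sharp topology}\label{sec:topology}

Let $Z$ be $L^\infty(\RR^3)$, or $W^{s,r}(\RR^3)$ with $0\le s\le1$ and
$1\le r<\infty$. Here $W^{0,r}=L^r$, and for $0<s<1$ we use the
Sobolev--Slobodeckij spaces \cite{Leoni}. We give $\IN\cap Z$ the topology of
the norm $\norm{\cdot}_X+\norm{\cdot}_Z$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Exactly one of the following cases occurs.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item If $Z=L^\infty$, $Z=W^{1,1}$, or $sr>1$, then $\Exc$ is continuous at
 every point of $\IN\cap Z$.
 \item If $s<1$ and $sr\le1$, then the lower semicontinuous envelope of $\Exc$
 on $\IN\cap Z$ is $W_\infty$, and $\Exc$ is continuous at no point.
\end{enumerate}
\end{theorem}

Thus no finite Lebesgue exponent gives continuity, but uniform convergence
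does. On the scale $H^s$, continuity holds exactly for $s>1/2$.

\section{Application to regularization and neural networks}
\label{sec:application}

Fix $1<p<\infty$ and any norm $\norm{\cdot}$ on $X$ equivalent to
$\norm{\cdot}_X$. For $G:\IN\to\RR$ and $\epsilon>0$, the fixed-mass $p$-MY
regularization of \cite{LO} is given by the formula
\[
 G^\epsilon(\rho)=\inf_{\sigma\in\IN}
 \Bigl\{G(\sigma)+\frac1{p\epsilon}\norm{\rho-\sigma}^p\Bigr\},
 \qquad\rho\in X.
\]
The formula does not require $G$ to be convex.

\begin{corollary}\label{cor:MY}
For every $\epsilon>0$,
\[
 (\EHxc)^\epsilon=(\SCE)^\epsilon
 \quad\text{and}\quad
 (\Exc)^\epsilon=(W_\infty)^\epsilon\qquad\text{on }X.
\]
For every $\rho\in\IN$, one has
$(\Exc)^\epsilon(\rho)\nearrow W_\infty(\rho)<\Exc(\rho)$ as
$\epsilon\downarrow0$.
\end{corollary}

The regularized functional thus carries no information about the kinetic
energy or the spin. This makes the order of operations essential. The
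regularized Kohn--Sham theory of \cite{Kvaal} regularizes $\FL$ and $\Ts$
separately and subtracts afterwards. Since both are convex and lower
semicontinuous, $\FL^\epsilon-\Ts^\epsilon$ converges pointwise on $\IN$ to
the correct limit $\EHxc$ \cite[Theorem~2.9]{LO}.

A \emph{finite-rank ReLU network} in the sense of \cite{LO} is an ordinary
ReLU network applied to finitely many features $\dua{v_i}{\rho}+b_i$ with
$v_i\in X^*$. Every such network is continuous on $X$.

\begin{corollary}\label{cor:networks}
The following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item If $G:\IN\to\RR$ is continuous and $G\le\Exc$ at every ensemble
 ground-state density, then $G\le W_\infty$ on $\IN$.
 \item Every neighborhood of $\rho\in\IN$ contains a compact set $K$,
 consisting of $\rho$ and ensemble ground-state densities, such that every
 continuous $G:K\to\RR$ satisfies
 \[
  \sup_K|G-\Exc|\ge\tfrac12\bigl(\Eup(\rho)-W_\infty(\rho)\bigr)>0.
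 \]
 \item Let $Z$ be as in Theorem~\ref{thm:dichotomy}\textup{(a)}, and let $K$
 be compact in $\IN\cap Z$. Then finite-rank ReLU networks approximate the
 unregularized functional $\Exc$ uniformly on $K$.
\end{enumerate}
\end{corollary}

Part~(a) shows that approximation by global lower bounds, which \cite{LO}
carries out for the regularized Lieb functional, cannot pass the classical
value when applied to $\Exc$. Part~(c) shows that the obstruction disappears
on suitable sets of densities, with no change of architecture.

\section{Proofs}\label{sec:proofs}

Splitting the Coulomb kernel at a radius and optimizing that radius gives
\begin{equation}\label{eq:coulomb}
 \bigl\lVert|\cdot|^{-1}*f\bigr\rVert_{L^\infty}
 \le C\norm{f}_{L^1}^{1/2}\norm{f}_{L^3}^{1/2}\le C\norm{f}_X.
\end{equation}

We represent mixed states by vector-valued wavefunctions. Let
$\mathfrak h=(\mathbb C^\kappa)^{\otimes N}\otimes\ell^2$. An \emph{amplitude}
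is a function $\Psi=(\Psi^{(n)})_{n\ge1}\in H^1(\RR^{3N};\mathfrak h)$ whose
components are antisymmetric in position and spin. It defines the operator
$\sum_n|\Psi^{(n)}\rangle\langle\Psi^{(n)}|$, not necessarily normalized, with
\[
 T(\Psi)=\int|\nabla\Psi|^2,\qquad V(\Psi)=\int\Vee|\Psi|^2,\qquad
 \rho_\Psi(x)=N\int|\Psi(x,y)|^2\dd y,
\]
where $y=(x_2,\ldots,x_N)$. By Hardy's inequality, $V$ is continuous on $H^1$.
To a state $\Gamma$ of finite kinetic energy we associate the amplitude whose
components are the images under $\sqrt\Gamma$ of a fixed orthonormal basis.
The $L^2$ distance of two such amplitudes is the Hilbert--Schmidt distance of
the square roots.

Given an amplitude with density $\rho$, put $u=\sqrt\rho$ and
$\psi(x)=\sqrt N\,\Psi(x,\cdot)$. Then $\psi\in H^1(\RR^3;\mathfrak H)$ with
$\mathfrak H=L^2(\RR^{3(N-1)};\mathfrak h)$, and we have $|\psi|=u$ and
$T(\Psi)=\int|\nabla\psi|^2$. Let $\Phi=\psi/u$ where $u>0$, and $\Phi=0$
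elsewhere. This is the conditional amplitude used in \cite{LPS}. On almost
every line parallel to $e_k$, the function $\psi$ belongs to $H^1$. Since
$|\Phi|=1$ where $u>0$, on such a line
\begin{equation}\label{eq:polar}
 |\partial_k\psi|^2=|\partial_ku|^2+\rho|\partial_k\Phi|^2
 \quad\text{on }\{u>0\},
\end{equation}
while $\partial_k\psi$ and $\partial_ku$ vanish almost everywhere on
$\{u=0\}$. Hence
\begin{equation}\label{eq:excess}
 T(\Psi)-\TW(\rho)=\int_{\{\rho>0\}}\rho|\nabla\Phi|^2\ge0.
\end{equation}

\subsection{Proofs for Section~\ref{sec:setting}}

\begin{lemma}\label{lem:onebody}
Let $0\le\gamma\le1$ be a one-body density matrix with trace $N$, finite
kinetic energy and density $\rho$. Then $\gamma$ is the one-body matrix of a
state $\Gamma$ with $V(\Gamma)\le(1-1/N)D(\rho)$.
\end{lemma}

\begin{proof}
Let $\nu_i$ be the eigenvalues of $\gamma$, and let $n_i$ be the spin-summed
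densities of its normalized eigenfunctions. Any sequence in $[0,1]$ with sum
$N$ is the diagonal of an orthogonal projection of rank $N$ on $\ell^2$
\cite{Lieb81,Kadison}. Let $\Pi$ be such a projection with $\Pi_{ii}=\nu_i$.
Its principal minors $\det\Pi_S$, $|S|=N$, form a determinantal probability
distribution. Under it, $i\in S$ has probability $\nu_i$, and
$\{i,l\}\subset S$ has probability $\nu_i\nu_l-|\Pi_{il}|^2$ for $i\ne l$.

Let $\Gamma$ be the corresponding mixture of Slater determinants of
eigenfunctions. Its one-body matrix is $\gamma$. Exchange integrals are
nonnegative, and $\nu_i\nu_l-|\Pi_{il}|^2$ vanishes for $i=l$, so
\[
 V(\Gamma)\le\sum_{i,l}\bigl(\nu_i\nu_l-|\Pi_{il}|^2\bigr)D(n_i,n_l)
 =D(\rho)-\sum_{i,l}|\Pi_{il}|^2D(n_i,n_l).
\]
For fixed $\xi\in\RR^3$, let $\Lambda$ be the diagonal operator with entries
$\widehat n_i(\xi)$. Since $\Pi$ has rank $N$,
\[
 \sum_{i,l}|\Pi_{il}|^2\,\overline{\widehat n_i(\xi)}\,\widehat n_l(\xi)
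 =\norm{\Pi\Lambda\Pi}_{\mathrm{HS}}^2
 \ge\frac{|\Tr\Pi\Lambda|^2}N=\frac{|\widehat\rho(\xi)|^2}N.
\]
Integration against $|\xi|^{-2}$ gives
$\sum_{i,l}|\Pi_{il}|^2D(n_i,n_l)\ge D(\rho)/N$. The sum and the integral may
be interchanged because $\sum_l|\Pi_{il}|^2=\nu_i$, and
$\sum_i\nu_iD(n_i)<\infty$ by Hardy's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
Lemma~\ref{lem:onebody}, applied to the one-body matrix of a minimizer for
$\Ts(\rho)$, gives $\Exc\le-D/N$. The inequality $P_\lambda\ge0$ follows from
\eqref{eq:excess}.

For the upper bound on $P_\lambda$, consider in one spin sector the positive
operator with kernel
\[
 \gamma(x,x')=\sqrt{\rho(x)}\,e^{-b^2|x-x'|^2}\sqrt{\rho(x')},
 \qquad b^3=2\norm{\rho}_{L^2}^2.
\]
Young's inequality gives
$\norm{\gamma}_{\mathrm{HS}}^2\le(\pi/2)^{3/2}b^{-3}\norm{\rho}_{L^2}^2\le1$,
so $\gamma\le1$. The density of $\gamma$ is $\rho$, and its kinetic energy is
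$\TW(\rho)+6Nb^2$. Since
$\norm{\rho}_{L^2}^{4/3}\le N^{1/3}\norm{\rho}_{L^3}$, the bound follows from
Lemma~\ref{lem:onebody} and \eqref{eq:coulomb}.

The continuity of $D$ follows from \eqref{eq:coulomb}. For $\SCE$, let
$\rho,\rho'\in\IN$, let $\mathbb P$ be a symmetric plan for $\rho$, and put
$f=\min\{1,\rho'/\rho\}$. The measure $f^{\otimes N}\mathbb P$ has mass $1-t$
with $t\le\norm{\rho-\rho'}_{L^1}$. Its marginals equal $\rho'/N-\varrho$,
where $0\le\varrho\le\rho'/N$ and $\int\varrho=t$. Adding
$t^{1-N}\varrho^{\otimes N}$ if $t>0$ produces a plan for $\rho'$. By
\eqref{eq:coulomb},
\[
 \SCE(\rho')\le\SCE(\rho)
 +C\norm{\rho-\rho'}_{L^1}^{1/2}\norm{\rho'}_{L^3}^{1/2}.
\]
Exchanging $\rho$ and $\rho'$ proves continuity.

It remains to prove the strict inequality. If $\Psi$ is an optimal amplitude
for $\FL(\rho)$, then $\EHxc(\rho)\ge V(\Psi)$. It suffices to show that the
plan $|\Psi|^2\dd\mathbf x$ is not optimal. Choose $c>0$ such that
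$M=\{|\Psi|^2\ge c\}$ has positive measure. For $h\in\RR^3$, let
$\mathbf h_1=(h,0,\ldots,0)$ and $\mathbf h_2=(0,h,0,\ldots,0)$. By continuity
of translations in $L^1$, for small $h\ne0$ there is a set $B$ of positive
measure such that $B$, $B+\mathbf h_1$, $B+\mathbf h_2$ and
$B+\mathbf h_1+\mathbf h_2$ all lie in $M$. The function
\[
 \Xi=1_B-1_{B+\mathbf h_1}-1_{B+\mathbf h_2}+1_{B+\mathbf h_1+\mathbf h_2}
\]
has vanishing marginals, so both $|\Psi|^2\pm c\,\Xi/2$ are plans for $\rho$.
With $z=x_1-x_2$,
\[
 \int\Vee\,\Xi
 =\int_B\Bigl(\frac2{|z|}-\frac1{|z+h|}-\frac1{|z-h|}\Bigr)\dd\mathbf x.
\]
The integrand is a nonzero real-analytic function of
$z\in\RR^3\setminus\{0,\pm h\}$, so it vanishes only on a null set. After
shrinking $B$, it has one strict sign on $B$. One of the two plans then costs
less than $V(\Psi)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:walls}}

For the upper bounds we need trial states that can be moved from one density
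to another. We write them as a smooth factor times a product state and let
their density fall slightly short of $\rho$. The deficit is filled by a second
state, in the spirit of the correction of marginals in \cite{CFK13}.

Let $\rho\in\IN$, $\mu=\rho/N$ and $U=(\sqrt\mu)^{\otimes N}$. For
antisymmetric $g\in C_c^\infty(\RR^{3N};\mathfrak h)$, the amplitude $gU$ has
density $m\rho$, where
\[
 m(x)=m_{\rho,g}(x)=\int|g(x,y)|^2\mu^{\otimes(N-1)}(y)\dd y.
\]
The function $m$ belongs to $C_c^\infty(\RR^3)$. We call $g$ \emph{admissible}
for $\rho$ if $\max m<1$, and we then set
\begin{gather*}
 \mathcal K(\rho,g)=\int|\nabla g|^2\mu^{\otimes N}
  +\int\frac{|\nabla m|^2}{4(1-m)}\,\rho,\\
 \mathcal V(\rho,g)=\int\Vee|g|^2\mu^{\otimes N},\qquad
 \mathcal R(\rho,g)=\norm{(1-m)\rho}_X.
\end{gather*}
None of these quantities contains a derivative of $\rho$.

\begin{lemma}\label{lem:trial}
Let $\rho\in\IN$ and $\lambda\ge0$. Every admissible $g$ satisfies
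\begin{equation}\label{eq:trial}
 P_\lambda(\rho)\le\mathcal K(\rho,g)+\lambda\mathcal V(\rho,g)
 +C_\lambda\mathcal R(\rho,g).
\end{equation}
For every $\delta>0$, there is an admissible $g$ with
\[
 \mathcal K(\rho,g)+\lambda\mathcal V(\rho,g)\le P_\lambda(\rho)+\delta,
 \qquad\mathcal R(\rho,g)\le\delta.
\]
\end{lemma}

\begin{proof}
With $u=\sqrt\rho$, the product rule gives
\begin{align}
 T(gU)&=\int|\nabla g|^2\mu^{\otimes N}+\int m|\nabla u|^2
        +\int u\nabla u\cdot\nabla m,\label{eq:TgU}\\
 \TW((1-m)\rho)&=\int\frac{|\nabla m|^2}{4(1-m)}\,\rho
        +\int(1-m)|\nabla u|^2-\int u\nabla u\cdot\nabla m.\notag
\end{align}
The first identity does not require admissibility. The two right-hand sides
add up to $\TW(\rho)+\mathcal K(\rho,g)$. Write $(1-m)\rho=t\sigma$ with $t>0$
and $\sigma\in\IN$. To the operator defined by $gU$, add $t$ times a minimizer
for $F_\lambda(\sigma)$. The result is a state with density $\rho$. By
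\eqref{eq:apriori},
\[
 tF_\lambda(\sigma)\le\TW((1-m)\rho)+C_\lambda\mathcal R(\rho,g),
\]
which proves \eqref{eq:trial}.

For the second assertion, let $\Psi$ be an optimal amplitude for
$F_\lambda(\rho)$. We use the following cutoff rule twice. Suppose that
amplitudes $\Psi_n$ converge to $\Psi$ in $H^1$, and that
$\chi_n\in H^1_{\mathrm{loc}}(\RR^3;[0,1])$ tends to $1$ almost everywhere on
$\{\rho>0\}$. Then
\begin{equation}\label{eq:cutoff}
 \int\rho_{\Psi_n}|\nabla\chi_n|^2\to0
 \quad\Longrightarrow\quad
 \chi_n^{\otimes N}\Psi_n\to\Psi\ \text{ in }H^1.
\end{equation}
This follows from the product rule and dominated convergence, since $\Psi$ and
$\nabla\Psi$ vanish almost everywhere on $\{U=0\}$.

\emph{Step 1: smooth factors.}
We claim that $\Psi$ lies in the $H^1$ closure of
$\{gU:g\in C_c^\infty(\RR^{3N};\mathfrak h)\}$. Arguments of this kind are
known from the theory of Markov uniqueness, see \cite{CF}. Let
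$\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=0$ on $[0,1]$ and $\chi=1$ on
$[2,\infty)$. For $\chi_n=\chi(nu)$,
\[
 \int\rho|\nabla\chi_n|^2\le C\int_{\{0<u\le2/n\}}|\nabla u|^2\to0.
\]
By \eqref{eq:cutoff}, $\Psi$ is a limit of functions that vanish wherever $U$
is below some positive constant. We next cut off in space and multiply by
$\min\{1,L/|\Psi|\}$ with $L$ large. It then suffices to approximate functions
$gU\in H^1$ with $g$ bounded and compactly supported.

Let $\omega_\eta$ be a standard mollifier and $g_\eta=\omega_\eta*g$. Then
$g_\eta U\to gU$ in $L^2$, and
\[
 \nabla(g_\eta U)=g_\eta\nabla U+\omega_\eta*\nabla(gU)
 +\int\nabla\omega_\eta(\mathbf z)
   \bigl(U-U(\cdot-\mathbf z)\bigr)g(\cdot-\mathbf z)\dd\mathbf z.
\]
The last term has $L^2$ norm at most
$\norm{g}_{L^\infty}\norm{\nabla U}_{L^2}
\int|\mathbf z||\nabla\omega_\eta|$, which does not depend on $\eta$. Thus
$g_\eta U\to gU$ weakly in $H^1$. Closed subspaces are weakly closed, so the
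claim follows. Antisymmetrizing, we obtain antisymmetric $g_n\in C_c^\infty$
with $\Psi_n=g_nU\to\Psi$ in $H^1$.

\emph{Step 2: the marginals.}
For any such sequence, let $m_n=m_{\rho,g_n}$. Along a subsequence,
$\psi_n\to\psi$ and $\nabla\psi_n\to\nabla\psi$ almost everywhere, and
$|\nabla\psi_n|\le f$ for some $f\in L^2(\RR^3)$. Since
$|\psi_n|^2=m_n|\psi|^2$,
\[
 \rho\nabla m_n=2\re\dua{\psi_n}{\nabla\psi_n}-2m_n\re\dua{\psi}{\nabla\psi}.
\]
Hence $m_n\to1$ and $\nabla m_n\to0$ almost everywhere on $\{\rho>0\}$, and
$u|\nabla m_n|\le2(\sqrt{m_n}+m_n)f$. By dominated convergence,
\begin{equation}\label{eq:marginal}
 \int_{\{m_n\le2\}}\rho|\nabla m_n|^2\to0.
\end{equation}

Fix $\eta\in(0,1)$ and a smooth $\beta:[0,\infty)\to[0,1]$ with $\beta=1$ on
$[0,1+\eta/2]$ and $\beta=0$ on $[1+\eta,\infty)$. By \eqref{eq:marginal}, the
rule \eqref{eq:cutoff} applies to $\chi_n=\beta(m_n)$. Replacing $g_n$ by
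$\chi_n^{\otimes N}g_n$ therefore preserves the convergence $g_nU\to\Psi$. The
new marginal factor is at most $\beta(m_n)^2m_n\le1+\eta$. We keep the
notation $g_n$, $m_n$ and apply the preceding paragraph again. Along a
subsequence, $m_n\to1$ almost everywhere on $\{\rho>0\}$ and
$\int\rho|\nabla m_n|^2\to0$. Now \eqref{eq:TgU} gives
$\int|\nabla g_n|^2\mu^{\otimes N}\to T(\Psi)-\TW(\rho)$.

The functions $(1+2\eta)^{-1/2}g_n$ are admissible, with marginal factors at
most $(1+\eta)/(1+2\eta)$. Along them,
\[
 \mathcal K+\lambda\mathcal V\to\frac{P_\lambda(\rho)}{1+2\eta},\qquad
 \mathcal R\to\frac{2\eta}{1+2\eta}\norm{\rho}_X.
\]
It remains to take $\eta$ small and then $n$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lines}]
Put $\mu_j=\rho_j/N$. A telescoping sum and \eqref{eq:coulomb} give
\begin{equation}\label{eq:product}
 \int(1+\Vee)\,|\mu_j^{\otimes N}-\mu^{\otimes N}|\to0.
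\end{equation}
If $g$ is admissible for $\rho$, then $m_{\rho_j,g}\to m_{\rho,g}$ uniformly,
together with the gradients. Thus $g$ is admissible for $\rho_j$ when $j$ is
large, and $\mathcal K$, $\mathcal V$, $\mathcal R$ at $(\rho_j,g)$ converge
to their values at $(\rho,g)$. Lemma~\ref{lem:trial} yields (a). Part~(c)
follows from (a) and from (b) with $\theta=1$.

We prove (b) by one-dimensional slicing, see \cite{Braides} for the general
method. Pass to a subsequence along which $P_\lambda(\rho_j)$ tends to its
lower limit. Let $\Gamma_j$ be a minimizer for $F_\lambda(\rho_j)$, with
associated $\Psi_j$, $\psi_j$, $u_j$ and $\Phi_j$. The functions
$d_{j,k}=|\partial_k\psi_j|^2-|\partial_ku_j|^2$ are nonnegative, and they are
bounded in $L^1$ by \eqref{eq:excess} and \eqref{eq:apriori}.

Fix $k$ and $h>0$. Write $\delta_hf(x)=f(x+he_k)-f(x)$ and
\[
 B_j(x)=\int_0^hd_{j,k}(x+te_k)\dd t,\qquad
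 R_j(x)=\int_0^h\frac{\dd t}{\rho_j(x+te_k)},
\]
and define $R$ in the same way from $\rho$. Near a zero $t_0$ of a function in
$H^1(\RR)$, its square is $O(|t-t_0|)$. Hence, for almost every $x$, the
quantity $R_j(x)$ is finite exactly when $\rho_j>0$ on the segment
$[x,x+he_k]$, and likewise for $R$. By \eqref{eq:polar} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
 |\delta_h\Phi_j|^2\le B_jR_j\qquad\text{almost everywhere on }\{R_j<\infty\}.
\end{equation}

\emph{Step 1: compactness.}
The kinetic energies $T(\Gamma_j)$ may diverge, so compactness has to come
from \eqref{eq:CS}. Since $|\delta_h\Phi_j|\le2$ and $\int B_j\le Ch$,
\[
 \int\rho|\delta_h\Phi_j|^2\le Ch+4\int_{\{\rho R_j>1\}}\rho.
\]
By \eqref{eq:resistance} and the reverse Fatou lemma, the upper limit of the
last integral is at most $\int_{\{\rho R\ge\theta\}}\rho$. This tends to zero
as $h\downarrow0$, because $R\to0$ almost everywhere on $\{\rho>0\}$.
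Moreover, $\norm{\psi_j-u\Phi_j}_{L^2}\le\norm{u_j-u}_{L^2}\to0$ and
$|\delta_h(u\Phi_j)|\le|\delta_hu|+u|\delta_h\Phi_j|$. Therefore
$\limsup_j\norm{\delta_h\psi_j}_{L^2}\to0$ as $h\downarrow0$. By antisymmetry
this holds in each of the $3N$ coordinates, and so
\[
 \lim_{\mathbf z\to0}\ \limsup_{j\to\infty}
 \norm{\Psi_j(\cdot+\mathbf z)-\Psi_j}_{L^2}=0.
\]

The measures $|\Psi_j|^2\dd\mathbf x$ are tight because $\rho_j\to\rho$ in
$L^1$. Let $Q$ be convolution with $\omega_\eta$ followed by multiplication by
$1_{\{|\mathbf x|\le L\}}$. This is a compact contraction on $L^2$. By the last
display, the reverse Fatou lemma and tightness,
$\limsup_j\norm{(1-Q)\sqrt{\Gamma_j}}_{\mathrm{HS}}$ is arbitrarily small for
small $\eta$ and large $L$. Since $\sqrt{\Gamma_j}$ is self-adjoint,
\[
 \norm{\sqrt{\Gamma_j}-Q\sqrt{\Gamma_j}\,Q^*}_{\mathrm{HS}}
 \le2\norm{(1-Q)\sqrt{\Gamma_j}}_{\mathrm{HS}}.
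\]
The map $A\mapsto QAQ^*$ is compact on the Hilbert--Schmidt class, so
$(\sqrt{\Gamma_j})$ is precompact. Along a subsequence, $\Psi_j\to\Psi$ and
$\psi_j\to\psi$ in $L^2$ and almost everywhere. The limit is antisymmetric and
has density $\rho$, and $\Phi_j\to\Phi=\psi/u$ almost everywhere on
$\{\rho>0\}$.

\emph{Step 2: the energy of the limit.}
Fatou's lemma, \eqref{eq:CS} and \eqref{eq:resistance} give, for every $h>0$,
\begin{equation}\label{eq:fatou}
 \liminf_{j\to\infty}\int d_{j,k}=\liminf_{j\to\infty}\frac1h\int B_j
 \ge\theta\int_{\{R<\infty\}}\Bigl|\frac{\delta_h\Phi}h\Bigr|^2\frac hR.
\end{equation}
Let $h\downarrow0$ along a sequence. For a line $\ell$ parallel to $e_k$, let
$E_\ell$ be the lower limit of the last integral restricted to $\ell$. Fatou's
lemma in the transverse variables shows that
$\theta\int E_\ell\dd\ell\le\liminf_j\int d_{j,k}$.

Consider a line with $E_\ell<\infty$ on which $u\in H^1$. On compact subsets
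of $\ell\cap\{\rho>0\}$, we have $h/R\to\rho$ uniformly. Weak compactness of
the difference quotients and weak lower semicontinuity of the norm show that
$\Phi$ is locally $H^1$ on $\ell\cap\{\rho>0\}$, with
\[
 \int_{\ell\cap\{\rho>0\}}\rho|\partial_k\Phi|^2\le E_\ell.
\]
The functions $(u-\eta)_+\Phi$ belong to $H^1(\ell;\mathfrak H)$. The squared
norms of their derivatives are at most $\int_\ell|\partial_ku|^2+E_\ell$, and
they converge to $\psi$ in $L^2$ as $\eta\downarrow0$. The same bound
therefore holds for $\psi$. Integrating over the lines and summing over $k$,
we find that $\psi\in H^1(\RR^3;\mathfrak H)$. By antisymmetry, $\Psi$ is an
amplitude, and
\[
 \theta\bigl(T(\Psi)-\TW(\rho)\bigr)
 \le\liminf_{j\to\infty}\bigl(T(\Psi_j)-\TW(\rho_j)\bigr).
\]
Finally, $V(\Psi)\le\liminf_jV(\Psi_j)$ by Fatou's lemma. Thus
\[
 \liminf_{j\to\infty}P_\lambda(\rho_j)
 \ge\theta\bigl(T(\Psi)-\TW(\rho)\bigr)+\lambda V(\Psi)
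 \ge\theta P_{\lambda/\theta}(\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walls}]
Introduce the harmonic coordinate $\phi_j(t)=\theta\int_0^ta_j^{-1}$. It is
increasing and fixes every point of $j^{-1}\mathbb Z$, so
$|\phi_j(t)-t|\le1/j$.

For the lower bound, note that on almost every coordinate line the two
transverse factors of $A_j$ tend to $1$. If $\rho>0$ on a compact segment $J$
of such a line, then $1/\rho$ is continuous on $J$, and
\[
 \int_J\rho_j^{-1}=\frac{1+o(1)}\theta\int_J\frac{\dd\phi_j}\rho
 \longrightarrow\frac1\theta\int_J\rho^{-1}.
\]
Proposition~\ref{prop:lines}(b) gives
$\liminf_jP_\lambda(\rho_j)\ge\theta P_{\lambda/\theta}(\rho)$.

For the upper bound, let $g$ be admissible for $\rho$, with $m=m_{\rho,g}$.
Let $\Theta_j$ apply $\phi_j$ to every Cartesian coordinate of its argument.
Then $g_j=g\circ\Theta_j$ is smooth, compactly supported and antisymmetric,
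and $g_j\to g$ uniformly. We have
$m_{\rho_j,g_j}=\widetilde m_j\circ\Theta_j$, where
\[
 \widetilde m_j(x)=\int|g(x,\Theta_jy)|^2\mu_j^{\otimes(N-1)}(y)\dd y
\]
converges uniformly to $m$, together with its gradient. Hence $g_j$ is
admissible for $\rho_j$ when $j$ is large. Using \eqref{eq:product}, we also
obtain $\mathcal V(\rho_j,g_j)\to\mathcal V(\rho,g)$ and
$\mathcal R(\rho_j,g_j)\to\mathcal R(\rho,g)$.

By symmetry and the chain rule,
\[
 \mathcal K(\rho_j,g_j)=\sum_{k=1}^3\int\phi_j'(x^k)^2f_{j,k}(x)\rho_j(x)\dd x,
\]
where, with $\partial_k$ acting on the first particle,
\[
 f_{j,k}(x)=\int|\partial_kg(\Theta_jx,\Theta_jy)|^2
   \mu_j^{\otimes(N-1)}(y)\dd y
 +\frac{|\partial_k\widetilde m_j|^2}{4(1-\widetilde m_j)}(\Theta_jx).
\]
These nonnegative functions converge uniformly to functions
$f_k\in C_c^\infty(\RR^3)$ with $\sum_k\int f_k\rho=\mathcal K(\rho,g)$. Since
$a_j\phi_j'=\theta$ and $a_j\le1$,
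\[
 \phi_j'(x^k)^2\rho_j\le c_j\theta\,\phi_j'(x^k)\rho.
\]
For $H\in W^{1,1}(\RR^3)$, integration by parts gives
\[
 \Bigl|\int\bigl(\phi_j'(x^k)-1\bigr)H\Bigr|
 \le\frac1j\norm{\partial_kH}_{L^1}.
\]
As $\nabla\rho=2u\nabla u\in L^1$, this applies to $H=\rho$ and to
$H=f_k\rho$. The first choice allows us to replace $f_{j,k}$ by $f_k$. The
second then gives
$\limsup_j\mathcal K(\rho_j,g_j)\le\theta\mathcal K(\rho,g)$. By
\eqref{eq:trial},
\[
 \limsup_{j\to\infty}P_\lambda(\rho_j)
 \le\theta\Bigl(\mathcal K(\rho,g)+\frac\lambda\theta\mathcal V(\rho,g)\Bigr)
 +C_\lambda\mathcal R(\rho,g).
\]
The second part of Lemma~\ref{lem:trial}, at coupling $\lambda/\theta$,
completes the upper bound. Formula \eqref{eq:xc-limit} follows by taking
$\lambda=1$ and $\lambda=0$ and using \eqref{eq:scaling}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cluster}}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
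(i) The set $\mathcal C(\rho)$ is closed and contains $\Exc(\rho)$. By
Proposition~\ref{prop:bounds}, it lies in $[W_\infty(\rho),-D(\rho)/N]$. For
$\sigma\in\IN$, the function $\lambda\mapsto F_\lambda(\sigma)$ is finite and
concave, so the limit in \eqref{eq:xc-limit} is continuous in
$\theta\in(0,1]$. It equals $\Exc(\sigma)$ at $\theta=1$, and it tends to
$W_\infty(\sigma)$ as $\theta\downarrow0$ by Theorem~\ref{thm:lewin}. Hence
\begin{equation}\label{eq:interval}
 [W_\infty(\sigma),\Exc(\sigma)]\subset\mathcal C(\sigma).
\end{equation}
Now let $W_\infty(\rho)<c<\Eup(\rho)$, and choose $\sigma_j\to\rho$ with
$\Exc(\sigma_j)\to\Eup(\rho)$. By \eqref{eq:interval} and the continuity of
$W_\infty$, we have $c\in\mathcal C(\sigma_j)$ for large $j$. A diagonal
sequence gives $c\in\mathcal C(\rho)$.

(ii) Fix $\sigma\in\IN$. We use the following form of the
Br{\o}ndsted--Rockafellar theorem \cite[Section~3.1]{Zalinescu}. For a proper
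convex lower semicontinuous function on a Banach space, every point of the
domain is a limit of points of subdifferentiability, with convergence of the
values. Thus there are $\sigma_n\to\sigma$ and $v_n\in X^*$ with
$-v_n\in\partial\FL(\sigma_n)$ and $\FL(\sigma_n)\to\FL(\sigma)$. A minimizer
for $\FL(\sigma_n)$ is then a mixed ground state for the potential $v_n$.

The functions $f_n=\sqrt{\sigma_n}-\sqrt\sigma$ tend to zero in $L^2$ and are
bounded in $H^1$. Integrating over the lines parallel to $e_k$, we get
\[
 \int\sup_\ell|f_n|^2\dd\ell
 \le2\norm{f_n}_{L^2}\norm{\partial_kf_n}_{L^2}\to0.
\]
Proposition~\ref{prop:lines}(c) therefore applies along a subsequence and
gives $\Exc(\sigma_n)\to\Exc(\sigma)$. Consequently, the $j$th member of any
sequence in $\IN$ can be replaced by an ensemble ground-state density, with
changes of at most $1/j$ both in $X$ and in $\Exc$.

(iii) The upper bound follows from (i) and \eqref{eq:scaling}. For the lower
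bound we use walls that separate finely interlaced connected regions. Put
$\mu=\rho/N$ and $n=2N$. Fix $L>0$ and $0<\eta<1/N$, and let
$w_L(z)=\min\{L,|z|^{-1}\}$.

Divide $I=(-b,b)$ into $nk$ equal open intervals. For $1\le i\le n$, let $G_i$
be the union of those whose index is congruent to $i$ modulo $n$. Choose
disjoint open intervals $J_1,\ldots,J_n\subset I$, and set
\[
 \Omega_i=(G_i\times I\times I)\cup\bigl(G_i\times(0,b+2)\times J_i\bigr)
 \cup\bigl(I\times(b+1,b+2)\times J_i\bigr).
\]
These sets are bounded, open, connected and pairwise disjoint. On the cube
$I^3$, their indicators tend weakly to $1/n$ as $k\to\infty$. Take $b$ large,
then $k$ large, and then compact sets $K_i\subset\Omega_i$ of almost full
measure. This makes $1_{\Omega_i}\mu$ and $1_{K_i}\mu$ as close to $\mu/n$ as
we wish when tested against bounded Lipschitz functions. With
$\mu^i=1_{K_i}\mu/\mu(K_i)$, we may thus assume that
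\begin{equation}\label{eq:interlaced}
 \mu(\Omega_i)<\frac1N,\qquad\sum_{i=1}^n\mu(K_i)>1-\eta,\qquad
 \norm{w_L*(\mu^i-\mu)}_{L^\infty}\le\eta.
\end{equation}
The set $\Omega_0=\RR^3\setminus\bigcup_{i\ge1}\overline{\Omega_i}$ also
satisfies $\mu(\Omega_0)<1/N$.

Let $\chi_j:\RR^3\to[0,1]$ be smooth, equal to $0$ near the compact null set
$\bigcup_i\partial\Omega_i$, and equal to $1$ at distance at least $1/j$ from
it. Put $\sigma_j=c_j\chi_j^2\rho\in\IN$, where $c_j\ge1$ normalizes the mass.
Then $\sigma_j\to\rho$ in $X$. For large $j$, the functions
$1_{\Omega_i}\sqrt{\sigma_j}$, $0\le i\le n$, belong to $H^1$, are orthogonal,
and have $L^2$ norm at most one. The sum of the associated rank-one operators
satisfies the hypotheses of Lemma~\ref{lem:onebody}, so
$\Ts(\sigma_j)=\TW(\sigma_j)$. By \eqref{eq:scaling} and \eqref{eq:excess},
\begin{equation}\label{eq:highdensity}
 \frac{\EHxc(S_\tau\sigma_j)}\tau
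 =\min_{\rho_\Psi=\sigma_j}\{\tau\mathcal E+V(\Psi)\},\qquad
 \mathcal E=\int_{\{\sigma_j>0\}}\sigma_j|\nabla\Phi|^2.
\end{equation}

Choose smooth connected open sets $\Omega_i'$ with
$K_i\subset\Omega_i'\Subset\Omega_i$. For large $j$, we have
$\sigma_j=c_j\rho$ on $\Omega_i'$, and $\rho$ is bounded above and below by
positive constants there. The Poincar\'e inequality gives
\[
 \iint|\Phi(x)-\Phi(x')|\,\mu^i(x)\mu^i(x')\dd x\dd x'\le C\sqrt{\mathcal E},
\]
with $C$ independent of $j$, $\tau$ and $\Psi$. Let $\pi_x$ be the probability
density of the second particle in the normalized vector $\Phi(x)$. Then
\[
 \norm{\pi_x-\pi_{x'}}_{L^1}\le2|\Phi(x)-\Phi(x')|,\qquad
 \int\pi_x\,\sigma_j(x)\dd x=\sigma_j.
\]
Put $t_i=N^{-1}\int_{K_i}\sigma_j$, so that $1-\eta\le\sum_it_i\le1$. We
replace $\pi_x$ by $\pi_{x'}$, average over $x'$ with respect to $\mu^i$, and
use \eqref{eq:interlaced}. This gives
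\begin{align*}
 \binom N2^{-1}V(\Psi)
 &\ge\sum_{i=1}^nt_i\int(w_L*\pi_x)(x)\,\mu^i(x)\dd x\\
 &\ge\sum_{i=1}^nt_i\int\dua{w_L*\mu^i}{\pi_{x'}}\,\mu^i(x')\dd x'
     -2LC\sqrt{\mathcal E}\\
 &\ge\dua{w_L*\mu}{\sigma_j/N}-(L+1)\eta-2LC\sqrt{\mathcal E}.
\end{align*}
Insert this in \eqref{eq:highdensity}, minimize over $\mathcal E\ge0$, and let
$j\to\infty$. With a constant $C'$ independent of $\tau$,
\[
 \frac{\Eup(S_\tau\rho)}\tau+D(\rho)
 \ge\binom N2\bigl(\dua{w_L*\mu}{\mu}-(L+1)\eta\bigr)-\frac{C'}\tau.
\]
Now let $\tau\to\infty$, then $\eta\to0$, and then $L\to\infty$. The
right-hand side tends to $(1-1/N)D(\rho)$, which proves (iii).

(iv) If $N\le\kappa$, the orbital $\sqrt{\rho/N}$ can be occupied with $N$
different spins, so $P_0=0$. Then $\Exc=P_1-D$ is upper semicontinuous by
Proposition~\ref{prop:lines}(a), which means that $\Eup=\Exc$.

If $N>\kappa$, take a Slater determinant of $N$ lowest spin-orbitals of
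$-\Delta+|x|^2$. Let $n_1,\ldots,n_N$ be the orbital densities and $\rho$
their sum, which is continuous and strictly positive. The determinant attains
$\Ts(\rho)$, and its dilation attains $\Ts(S_\tau\rho)$. The $n_i$ are not all
equal, since an excited orbital is occupied. Using the determinant as a trial
state and the strict convexity of $D$, we obtain for all $\tau>0$
\[
 \frac{\Exc(S_\tau\rho)}\tau\le-\sum_{i=1}^ND(n_i)<-\frac{D(\rho)}N.
\]
By (iii), $\Exc(S_\tau\rho)<\Eup(S_\tau\rho)$ for large $\tau$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:topology}}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(a) If $sr>1$ or $s=r=1$, then $W^{s,r}(\RR)$ embeds in $L^\infty(\RR)$.
Together with the slicing inequality for Sobolev norms \cite{Leoni}, this
gives
\[
 \int\norm{f}_{L^\infty(\ell)}^r\dd\ell
 \le C\int\norm{f}_{W^{s,r}(\ell)}^r\dd\ell
 \le C\norm{f}_{W^{s,r}(\RR^3)}^r,
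\]
where the integrals run over the lines parallel to a given axis. A convergent
sequence in $\IN\cap Z$ therefore has a subsequence that converges uniformly
on almost every coordinate line. For $Z=L^\infty$, the same follows from
Fubini's theorem. Proposition~\ref{prop:lines}(c), applied to subsequences,
proves continuity.

(b) We first show that the bumps $\zeta_j$ in \eqref{eq:profile} can be chosen
with $\norm{\zeta_j}_{W^{s,r}(\RR)}\le j^{-2}$. Fix $\zeta\in C_c^\infty(\RR)$
with $0\le\zeta\le1$ and $\zeta(0)=1$. If $sr<1$, then
$\zeta(\cdot/\eta)\to0$ in $W^{s,r}(\RR)$ as $\eta\downarrow0$, by scaling. If
$sr=1$, then $r>1$, and this family is bounded in the reflexive space
$W^{s,r}(\RR)$ and tends to zero weakly. By Mazur's lemma, suitable convex
combinations tend to zero in norm. They take values in $[0,1]$, equal $1$ at
the origin, and can be given arbitrarily small support.

With this choice, $a_j\to1$ in $W^{s,r}(J)$ for every bounded interval $J$.
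Since $|A_j(x)-A_j(x')|\le\sum_k|a_j(x^k)-a_j(x'^k)|$, integration over the
transverse variables shows that $A_j\to1$ in $W^{s,r}(J^3)$. For
$\rho\in\IN\cap C_c^\infty$, the densities \eqref{eq:walled} therefore
converge to $\rho$ in $X\cap Z$. By Theorems~\ref{thm:walls}
and~\ref{thm:lewin}, the lower semicontinuous envelope of $\Exc$ on
$\IN\cap Z$ is at most $W_\infty(\rho)$ at such $\rho$.

These densities are dense in $\IN\cap Z$. Indeed, one can cut off, mollify and
normalize, and a nonnegative function in $C_c^\infty$ has a Lipschitz square
root. Since the envelope is lower semicontinuous and $W_\infty$ is continuous,
the inequality extends to all of $\IN\cap Z$. The reverse inequality and the
discontinuity follow from Proposition~\ref{prop:bounds}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:application}}

\begin{proof}[Proof of Corollary~\ref{cor:MY}]
The inequality $\Exc\ge W_\infty$ passes to the regularizations. Conversely,
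given $\sigma\in\IN$, Theorem~\ref{thm:cluster}(i) provides
$\sigma_j\to\sigma$ with $\Exc(\sigma_j)\to W_\infty(\sigma)$. The penalty is
continuous, so
\[
 (\Exc)^\epsilon(\rho)\le W_\infty(\sigma)
 +\frac1{p\epsilon}\norm{\rho-\sigma}^p.
\]
Taking the infimum over $\sigma$ gives equality. The same argument applies to
$\EHxc$ and $\SCE$, because $D$ is continuous.

By \eqref{eq:coulomb}, $W_\infty(\sigma)\ge-D(\sigma)\ge-C\norm{\sigma}$ on
$\IN$. Since $p>1$, almost minimizers in the definition of
$(W_\infty)^\epsilon(\rho)$ converge to $\rho\in\IN$ as $\epsilon\downarrow0$.
The continuity of $W_\infty$ identifies the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:networks}]
By Theorem~\ref{thm:cluster}(ii), there are two sequences of ensemble
ground-state densities converging to $\rho$ along which $\Exc$ tends to
$W_\infty(\rho)$ and to $\Eup(\rho)$, respectively. A continuous $G$ tends to
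$G(\rho)$ along both. The first sequence proves (a). For (b), let $K$ consist
of $\rho$ and suitable tails of the two sequences. The number $G(\rho)$
differs from one of the two limits by at least half their distance.

For (c), the functional $\Exc$ is continuous on $K$ by
Theorem~\ref{thm:dichotomy}(a). The restrictions of finite-rank ReLU networks
to $K$ form a vector lattice of continuous functions that contains the
constants and separates points. It is dense in $C(K)$ by the lattice form of
the Stone--Weierstrass theorem.
\end{proof}

\end{document}
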